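# A SHARP ASYMPTOTIC CRAMÉR-RAO BOUND FOR GENERAL LOSS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Pfanzagl (2001) bounded the truncated asymptotic variance of estimator sequences which are asymptotically unbiased at $P_0$ and along one sequence of alternatives. We give a bound for finitely many sequences and arbitrary continuous loss functions. It is the exact infimum over randomized estimator sequences whenever the experiments converge to a limit with linearly independent members. We also find the growth of a symmetric loss which such results require, namely $|y|\exp(c\sqrt{\log|y|})$ for some $c>0$. In LAN-families, the normal bound for a convex risk of tight, asymptotically unbiased sequences holds under this growth condition, whereas without it the risk at $P_0$ can be made arbitrarily small. For a Hölder density at a point, with $P_0$ an inner point of the model, the same condition decides whether asymptotic unbiasedness forces an infinite risk.

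*AMS subject classifications:* 62G05, 62G20, 62F12.

*Keywords and phrases:* Cramér-Rao bound, asymptotic unbiasedness, limit experiment, loss function, nonparametric theory.

## 1 Introduction

A lower bound serves as a standard of comparison only if estimators can come close to it. Pfanzagl (2001) obtained an asymptotic bound of Cramér-Rao type which presupposes no limit distribution. He truncates the standardized error at a level $u$, and lets first $n$ and then $u$ tend to infinity. Some mass may escape in this process; the mass which remains is called $\pi_0$. For an estimator sequence which is asymptotically unbiased at $P_0$ and along $P_n$, his Theorem 2.2 bounds the asymptotic variance $V$ by

$$V\ge r^2\left(\pi_0^2/a^2-\pi_0\right).\tag{1.1}$$

Here $r$ is the standardized change of the functional, and $a$ is the asymptotic $\chi^2$-distance of $P_n^n$ from $P_0^n$. He deduces the usual variance bound under a condition stronger than LAN, and $V=\infty$ in nonparametric problems. This leaves open how small the risk can really be, and whether it is essential to square the error.

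Theorem 2.2 below answers the first question for finitely many sequences of alternatives with a nondegenerate limit experiment. In particular, the sharp form of (1.1) has the additional term $\pi_0^2r^2$. For LAN-families no extra condition is needed, and we obtain the minimal variance explicitly for every $\pi_0$.

In asymptotically normal situations, the answer to the second question depends on a single characteristic of a symmetric loss function $\ell$, namely

$$\gamma(\ell):=\liminf_{y\to\infty}\frac{\log(\ell(y)/y)}{\sqrt{\log y}}.\tag{1.2}$$

We have $\gamma(\ell)>0$ for $|y|^p$ with $p>1$, and $\gamma(\ell)=0$ for $|y|$ and $|y|\log^m(2+|y|)$. If $\gamma(\ell)>0$, the normal bound holds in LAN-families for convex $\ell$ and $\pi_0=1$. In nonparametric problems with asymptotically normal least favourable alternatives, the risk is then infinite as soon as $\pi_0>0$. If $\gamma(\ell)\le0$, both conclusions fail: wherever asymptotically normal estimators with arbitrarily small bias exist, there are asymptotically unbiased sequences with $\pi_0=1$ and arbitrarily small risk at $P_0$.

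For a fixed experiment and exact unbiasedness, attainable bounds obtained by duality go back to Barankin (1949). Kozek (1977) treats convex losses, and Le Cam (Technical Report 393) minimax variances. We borrow this idea. What has to be added is the treatment of truncated means, which may converge although no expectation exists, and of the escaping mass. The impossibility theorem of Liu and Brown (1993) concerns second moments on a whole neighbourhood. Derumigny and Schmidt-Hieber (2023) give nonasymptotic bias-variance inequalities, and in (2024) they bound the worst-case mean absolute deviation below by the minimax rate. These results do not determine which moments can be finite at $P_0$ itself.

Section 2 treats the general bound. LAN-families follow in Section 3 and nonparametric problems in Section 4. Three lemmas are deferred to Section 5.

## 2 The general result

Consider a family $\mathfrak P$ of probability measures on $(X,\mathcal A)$, a functional $\kappa:\mathfrak P\to\mathbf R$, a fixed $P_0\in\mathfrak P$ and a rate $c_n>0$. Estimators $\kappa^{(n)}$ are based on $n$ independent observations and may be randomized (see Remark 2.2). The symbols $E_P$ and $P^n\{\cdot\}$ include the randomization. We write $dQ/dP$ for the density of the absolutely continuous part, and $\chi(P;Q)^2=\int(dQ/dP-1)^2dP$, with $\chi=\infty$ unless $Q\ll P$. Put

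$$K_n:=c_n(\kappa^{(n)}-\kappa(P_0)),\qquad r_n(P):=c_n(\kappa(P)-\kappa(P_0)),$$

$$L_u(y):=y1_{[-u,u]}(y),\qquad \pi_0:=\lim_{u\to\infty}\liminf_{n\to\infty}P_0^n\{|K_n|\le u\}.$$

A *loss function* is a continuous $\ell:\mathbf R\to[0,\infty)$ with $\ell(0)=0$. It is *symmetric* if it is a nondecreasing function of $|y|$. Its conjugate is $\ell^*(z):=\sup_y(yz-\ell(y))$. The asymptotic risk at $P_0$ is

$$R(\ell):=\lim_{u\to\infty}\liminf_{n\to\infty}E_{P_0}\ell(L_u(K_n)),$$

and $V$ denotes $R(\ell)$ for $\ell(y)=y^2$.

**Definition 2.1** *An estimator sequence is asymptotically unbiased, uniformly on a class $\mathcal S$ of sequences $(P_n)$ in $\mathfrak P$, if*

$$\lim_{u\to\infty}\ \sup_{(P_n)\in\mathcal S}\ \limsup_{n\to\infty}\big|E_{P_n}L_u(K_n-r_n(P_n))\big|=0.$$

For a single sequence this is Pfanzagl's unbiasedness *along* $P_n$, or *at* $P_0$ if $P_n\equiv P_0$. For the class of all sequences with $P_n\in\mathfrak P_n$, it is his unbiasedness *uniformly on* $\mathfrak P_n$.

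Let $P_{n,0}=P_0$ and $P_{n,1},\dots,P_{n,k}\in\mathfrak P$. Let $\zeta_n$ be the vector of densities of the $P_{n,i}^n$ with respect to $\mu_n:=\sum_iP_{n,i}^n$. It takes values in the simplex $\Sigma=\{(z_0,\dots,z_k):z_i\ge0,\ \sum z_i=1\}$. With $S_n$ the image of $\mu_n$ under $\zeta_n$, assume that

$$S_n\Rightarrow S,\qquad r_n(P_{n,i})\to d_i\in\mathbf R\quad(i=0,\dots,k).\tag{2.1}$$

The first condition is convergence of the experiments. For loss functions $\ell_0,\dots,\ell_k$ put

$$\rho:=\lim_{u\to\infty}\liminf_{n\to\infty}\sum_{i=0}^kE_{P_{n,i}}\ell_i\big(L_u(K_n-r_n(P_{n,i}))\big).\tag{2.2}$$

For $t\in\mathbf R^{k+1}$, $\lambda\ge0$ and $q\in[0,1]$ define

$$g_{t,\lambda}(z,y):=\lambda z_0+\sum_{i=0}^kz_i\big(t_i(y-d_i)-\ell_i(y-d_i)\big),\qquad G_{t,\lambda}(z):=\sup_{y\in\mathbf R}g_{t,\lambda}(z,y)^+,$$

$$B(q):=\sup_{t\in\mathbf R^{k+1},\,\lambda\ge0}\Big(\lambda q-\int G_{t,\lambda}\,dS\Big).$$

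**Theorem 2.2** *Assume (2.1). Every estimator sequence which is asymptotically unbiased along $P_{n,i}$ for $i=0,\dots,k$ fulfills*

$$\rho\ge B(\pi_0).\tag{2.3}$$

*If the coordinates $z_0,\dots,z_k$ are linearly independent in $L_1(S)$, then, for every $q\in[0,1]$, $B(q)$ is the infimum of $\rho$ over all such estimator sequences with $\pi_0\ge q$.*

For $k=1$, linear independence merely says that the two limit measures differ. The choices $\ell_0(y)=y^2$, $\ell_1=0$ and $\ell_0(y)=\ell_1(y)=y^2$ thus give, model by model, the exact forms of Pfanzagl's $\chi^2$-bound (2.5′) and of his Hellinger bound (2.5″).

**Remark 2.1** If the $r_n(P_{n,i})$ are bounded, (2.1) is no obstacle to using (2.3). Choose $n_1<n_2<\dots$ such that the sum in (2.2), for $u=j$ and $n=n_j$, is at most $\rho+1/j$. Along any subsequence of $(n_j)$, the risk $\rho$ is not larger, $\pi_0$ is not smaller, and unbiasedness is preserved. One such subsequence fulfills (2.1), and the theorem applies to subsequences without change.

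**Remark 2.2** Randomization can be avoided if $X$ is standard Borel and $P_0$ has no atoms. Take a map $x\mapsto(x',v)$ which sends $P_0$ to the product of $P_0$ and the uniform distribution. Replace $x_1$ by $x_1'$ and randomize with $v_1$. Under $P^n$, this changes the distribution of the estimator by at most $2\|P-P_0\|$ in total variation. The distribution under $P_0^n$ is therefore preserved, and so are all asymptotic truncated moments along sequences with $\|P_n-P_0\|\to0$.

We use Le Cam's third lemma in the following form (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6). If $(Y_n,dP_n^n/dP_0^n)\Rightarrow(Y,Z)$ under $P_0^n$ and $EZ=1$, then $E_{P_n}f(Y_n)\to Ef(Y)Z$ for bounded continuous $f$.

Suppose in particular that $k=1$, $r_n(P_n)\to d$ and $dP_n^n/dP_0^n\Rightarrow Z$ with $EZ=1$. Then (2.1) holds with $\int f\,dS=E(1+Z)f\big(\frac1{1+Z},\frac Z{1+Z}\big)$. For $\ell_0=\ell$ and $\ell_1=0$, relation (2.3) becomes

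$$R(\ell)\ge\lambda\pi_0-E\big(\lambda-t_1d\,Z+\ell^*(t_0+t_1Z)\big)^+\qquad(t_0,t_1\in\mathbf R,\ \lambda\ge0).\tag{2.4}$$

**Corollary 2.3** *Let $r_n(P_n)$ be bounded, $r:=\liminf|r_n(P_n)|$ and $a>0$. Assume either that $\limsup\chi(P_0^n;P_n^n)\le a$, or that $dP_n^n/dP_0^n\Rightarrow Z$ under $P_0^n$ with $EZ=1$ and $\operatorname{Var}Z\le a^2$. Then asymptotic unbiasedness at $P_0$ and along $P_n$ implies*

$$V\ge r^2\left(\pi_0^2/a^2-\pi_0+\pi_0^2\right).\tag{2.5}$$

*For all $r,a,\pi_0$ for which the right side is positive, equality occurs in a model with $\chi(P_0^n;P_n^n)\to a$.*

For $\pi_0=1$ this has the form $V\ge r^2/a^2$ of the inequality of Chapman and Robbins (1951).

**Proof** With $\theta:=a^2/(1+a^2)$, the bound equals $r^2\pi_0(\pi_0/\theta-1)$, so we may assume $\pi_0>\theta$. By Remark 2.1 we may also assume $r_n(P_n)\to d$ with $|d|\ge r$, and $dP_n^n/dP_0^n\Rightarrow Z$. Under the $\chi^2$-condition, uniform integrability gives $EZ=1$ and Fatou's lemma gives $\operatorname{Var}Z\le a^2$. Apply (2.4) with $\ell^*(z)=z^2/4$ and

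$$t_1=2\pi_0d/a^2,\qquad t_0=2d-(1+a^2)t_1,\qquad\lambda=d^2(2\pi_0/\theta-1).$$

The expression in parentheses in (2.4) is then $t_1^2(Z-1-a^2)^2/4$. Its expectation is at most $\pi_0^2d^2/\theta$, which proves (2.5).

For equality, let $P_0$ be uniform on $[0,1]$ and $I_n=[0,n^{-1}\log(1+a^2)]$. For large $n$, let $P_n$ have a density proportional to $1/n$ on $I_n$ and to $1$ elsewhere, and put $\kappa(P_n)=\kappa(P_0)+r/c_n$. Then $n\chi(P_0;P_n)^2\to\log(1+a^2)$, hence $\chi(P_0^n;P_n^n)\to a$. The probability that some observation lies in $I_n$ tends to $\theta$ under $P_0^n$ and to $0$ under $P_n^n$.

On this event put $K_n=-r(\pi_0-\theta)/\theta$. Otherwise put $K_n=r$ with probability $(\pi_0-\theta)/(1-\theta)$, and $K_n=n$ with the remaining probability. This sequence is asymptotically unbiased at $P_0$ and along $P_n$, has the prescribed $\pi_0$, and has $V=r^2\pi_0(\pi_0/\theta-1)$. ∎

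**Proof of Theorem 2.2** (i). Fix $t,\lambda$ and omit these subscripts. For $U>1$ let $h_U$ be the cutoff function of Lemma 5.1. The function $G^U(z):=\max_{|y|\le U^2}g(z,y)^+$ is continuous, $G^U\le G$, and $h_U(K_n)g(\zeta_n,K_n)\le G^U(\zeta_n)$. Integrating with respect to $\mu_n$ and the randomization, and writing $E_i$ for $E_{P_{n,i}}$, we get

$$\sum_iE_ih_U(K_n)\ell_i(K_n-d_i)\ge\lambda E_0h_U(K_n)+\sum_it_iE_ih_U(K_n)(K_n-d_i)-\int G^UdS_n.$$

Since $h_U$ has compact support, replacing $d_i$ by $r_n(P_{n,i})$ in the expectations changes both sides by $o(1)$. The left side is then at most the sum in (2.2) with $u=U^2+\sup_{n,i}|r_n(P_{n,i})|$. Hence

$$\rho\ge\lambda\liminf_nP_0^n\{|K_n|\le U\}-\sum_i|t_i|\limsup_n\big|E_ih_U(K_n)(K_n-r_n(P_{n,i}))\big|-\int G\,dS.$$

By Lemma 5.1 the middle term vanishes as $U\to\infty$. This proves (2.3). As $B$ is nondecreasing, the infimum in the second assertion is at least $B(q)$.

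(ii). A *rule* consists of finitely many numbers $y_j$ and Borel functions $w_j\ge0$ on $\Sigma$ with $w:=\sum_jw_j\le1$. Its risk, mass and bias are

$$\rho^*=\sum_{i,j}\ell_i(y_j-d_i)\int w_jz_i\,dS,\qquad q^*=\int wz_0\,dS,\qquad b_i^*=\sum_j(y_j-d_i)\int w_jz_i\,dS.$$

For $q\le1$ and $b\in\mathbf R^{k+1}$, let $W(q,b)$ be the infimum of $\rho^*$ over the rules with $q^*\ge q$ and $b^*=b$. It is nondecreasing in $q$, and it is convex because mixtures of rules are rules.

Moreover, $W$ is finite. Indeed, $\int z_i\,dS=1$, and the matrix $(\int z_iz_j\,dS)$ is invertible. So some linear function $f$ fulfills $\int fz_i\,dS=b_i+d_i$ for all $i$. For $M>\max_\Sigma|f|$, the rule with values $\pm M$ and weights $(1\pm f/M)/2$ has $q^*=1$ and $b^*=b$.

(iii). Let $0\le q<1$. At the interior point $(q,0)$, the function $W$ has a subgradient $(\lambda,t)$, and $\lambda\ge0$ by monotonicity. Every rule fulfills $\rho^*\ge W(q,0)+\lambda(q^*-q)+\sum t_ib_i^*$, that is,

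$$\sum_j\int w_j(z)g_{t,\lambda}(z,y_j)\,S(dz)\le\lambda q-W(q,0).$$

Take for the $y_j$ the first $m$ rationals in some enumeration, and choose the weights so that the left side is $\int\max_jg_{t,\lambda}(z,y_j)^+S(dz)$. Monotone convergence yields $\int G_{t,\lambda}dS\le\lambda q-W(q,0)$. Thus $W(q,0)\le B(q)$.

(iv). For $q=1$, step (iii) provides rules with $q^*\ge1-1/m$, $b^*=0$ and $\rho^*\le B(1)+1/m$. Add the value $0$ with weight $(1-w)1_{\{z_0>0\}}$. For every $\eta>0$, the $S$-integral of this weight is at most $(m\eta)^{-1}+S\{0<z_0<\eta\}$, so it tends to $0$ as $m\to\infty$. The new rules have $q^*=1$, $b^*\to0$ and $\limsup\rho^*\le B(1)$. The finite convex function $W(1,\cdot)$ is continuous, hence $W(1,0)\le B(1)$.

(v). It remains to realize a given rule with $b^*=0$. Approximate its weights in $L_1(S)$ by continuous weights $w_j^{(m)}\ge0$ with sum at most $1$. If $m(n)\to\infty$ slowly enough, (2.1) gives

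$$E_iw_j^{(m(n))}(\zeta_n)=\int w_j^{(m(n))}z_i\,dS_n\to\int w_jz_i\,dS\qquad\text{for all }i,j.$$

Put $K_n=y_j$ with probability $w_j^{(m(n))}(\zeta_n)$, and $K_n=n$ with the remaining probability. For every large $u$, the truncated biases converge to $b_i^*=0$ and the sum in (2.2) converges to $\rho^*$. Finally, $\pi_0=q^*$. ∎

## 3 Applications to LAN-families

From now on, $\xi$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. Let $T\subset\mathbf R$ have $0$ as an accumulation point. Throughout this section we assume that there are statistics $\Delta_n$, a number $\sigma>0$ and paths $P_{n,t}$, $t\in T$, such that under $P_0^n$

$$\log\frac{dP_{n,t}^n}{dP_0^n}=t\Delta_n-\frac{t^2}2+o_P(1),\qquad\Delta_n\Rightarrow\xi,\qquad r_n(P_{n,t})\to\sigma t.\tag{3.1}$$

For $a\in\mathbf N$, let $\mathcal S_a$ be the class of all sequences $(P_n)$ such that $\limsup|r_n(P_n)|\le a$ and $\sigma\Delta_n-r_n(P_n)\Rightarrow\sigma\xi$ under $P_n^n$.

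The standard case is $c_n=n^{1/2}$ and a functional with canonical gradient $\kappa^*\neq0$. Then (3.1) holds for Hellinger differentiable paths with score $t\kappa^*/\sigma$, where $\sigma^2=\int\kappa^{*2}dP_0$ and $\sigma\Delta_n=n^{-1/2}\sum\kappa^*(x_\nu)$. By the third lemma, every Hellinger differentiable path along which $\kappa$ has this gradient belongs to some $\mathcal S_a$.

**Theorem 3.1** *Let $\ell$ be a symmetric convex loss function.*

*(a) If $\gamma(\ell)>0$, every estimator sequence with $\pi_0=1$ which is asymptotically unbiased along each $P_{n,t}$, $t\in T$, fulfills*

$$R(\ell)\ge E\ell(\sigma\xi).$$

*Equality holds for $K_n=\sigma\Delta_n$.*

*(b) If $\gamma(\ell)\le0$ and $\varepsilon>0$, there is an estimator sequence with $\pi_0=1$ which is asymptotically unbiased, uniformly on every $\mathcal S_a$, and fulfills $E_{P_0}\ell(K_n)\le\varepsilon$ for all $n$.*

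For $\ell(y)=y^2$, part (a) is the bound of Theorem 3.1 in Pfanzagl (2001), freed from his condition (3.5) on the remainder terms.

**Remark 3.1** The proof of (a) represents a limit of $K_n$ as $\sigma\xi$ plus an error with conditional mean zero given $\xi$. The Convolution Theorem, under regularity, gives an independent error. If the limit distributions were known to have the correct expectations for all $t$, our representation would follow from the classical completeness argument. Part (b) shows that this cannot be taken for granted when only truncated means are controlled.

We now allow mass to escape. For $b>0$, let $\omega\in(0,\pi/b)$ be the solution of $\omega\tan(\omega b/2)=b$, and put

$$q(b):=2\Phi(-b)+b\varphi(b)\Big(1+\frac{2+b^2}{\omega^2}\Big),\qquad J(b):=2\Phi(-b)+b\varphi(b)(b^2+\omega^2).$$

**Theorem 3.2** *The function $q$ takes every value in $(0,1)$. Every estimator sequence with $\pi_0\ge q(b)$ which is asymptotically unbiased along each $P_{n,t}$, $t\in T$, fulfills*

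$$V\ge\sigma^2J(b).$$

*Equality holds for an estimator sequence with $\pi_0=q(b)$ which is asymptotically unbiased, uniformly on every $\mathcal S_a$.*

**Remark 3.2** Letting $t\to0$ in (1.1) gives only $V\ge\pi_0^2\sigma^2$. Since $\omega b\to\pi$ as $b\to\infty$, the true minimum is asymptotically equivalent to $\pi^2\sigma^2\pi_0/(2\log(1/\pi_0))$ as $\pi_0\to0$. The extremal function $f$ used below is not new. Gendra et al. (2013, Section III C) obtained it for quantum phase estimation with abstention.

**Proof of Theorem 3.1** (i). Let $\gamma(\ell)>0$ and $R(\ell)<\infty$. In this step $\pi_0$ is arbitrary. Along a subsequence of the one in Remark 2.1, $(K_n,\Delta_n)$ converges in distribution under $P_0^n$ to a pair $(K,\xi)$ in $[-\infty,\infty]\times\mathbf R$. The event $A=\{|K|<\infty\}$ has probability at least $\pi_0$. Since $E\ell(K)h_U(K)\le R(\ell)$ for all $U$, we have $E\ell(K)1_A\le R(\ell)$. With $c$ from Lemma 5.2,

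$$E|K|e^{c|\xi|}1_A\le E\ell(K)1_A+E\ell^*(e^{c|\xi|})<\infty.\tag{3.2}$$

By the third lemma,

$$E_{P_{n,t}}(K_n-r_n(P_{n,t}))h_U(K_n)\to E(K-\sigma t)h_U(K)e^{t\xi-t^2/2}.$$

Let $U\to\infty$. Lemma 5.1 and dominated convergence show that

$$E(K-\sigma z)e^{z\xi}1_A=0\tag{3.3}$$

for $z\in T\cap(-c,c)$. By (3.2) the left side is holomorphic in the strip $|\operatorname{Re}z|<c$. Hence (3.3) holds in the whole strip, in particular for imaginary $z$.

(ii). If $\pi_0=1$, then $A$ has probability $1$. As $E\xi e^{z\xi}=zEe^{z\xi}$, relation (3.3) and the uniqueness theorem for Fourier transforms give $E(K\mid\xi)=\sigma\xi$. Jensen's inequality proves the bound in (a). The case of equality is immediate.

(iii). Part (b) is Theorem 4.2 below, applied with $T_{n,j}=\sigma\Delta_n$, $m_{n,j}=r_n$ and $s_j=\sigma$. The proof of that theorem does not use the present section. ∎

**Proof of Theorem 3.2** (i). For $|x|\le b$ let

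$$\psi(x)=\omega\tan(\omega x/2),\qquad f(x)=\varphi(b)\cos^2(\omega x/2)/\cos^2(\omega b/2).$$

For $|x|>b$ let $\psi(x)=x$ and $f(x)=\varphi(x)$. Then $\psi$ is Lipschitz and $f'=-\psi f$. On $[0,b]$ the function $\psi$ is convex, with $\psi(0)=0$ and $\psi(b)=b$. Hence $\psi(x)\le x$ there, which implies $f\le\varphi$. Convexity also gives $\omega^2+b^2=2\psi'(b-)\ge2$. Therefore

$$2\psi'-\psi^2=\omega^2-D,\qquad\text{where }D(x):=(x^2+\omega^2-2)1_{\{|x|>b\}}\ge0.$$

Direct integration yields $\int f=q(b)$ and $\omega^2q(b)-\int D\varphi=J(b)$.

The function $q$ is continuous, and $\int f\to1$ as $b\to0$. As $b\to\infty$, we have $\tan(\omega b/2)>b^2/\pi$, so that $\omega b\to\pi$ and $q(b)\to0$. This proves the first assertion.

(ii). Let $V<\infty$, and take $(K,\xi)$ from the preceding proof. By (3.3) and Fourier inversion,

$$EKv(\xi)1_A=\sigma Ev'(\xi)1_A$$

for smooth $v$ with compact support. By approximation, using (3.2), this extends to $v=\psi$. From $K^2\ge2\sigma K\psi(\xi)-\sigma^2\psi(\xi)^2$ we obtain

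$$V\ge EK^21_A\ge\sigma^2E(\omega^2-D(\xi))1_A\ge\sigma^2\Big(\omega^2q(b)-\int D\varphi\Big)=\sigma^2J(b).$$

(iii). Put $K_n=\sigma\psi(\Delta_n)$ with probability $(f/\varphi)(\Delta_n)$, and $K_n=n$ otherwise. Then $\pi_0=q(b)$. Since $\int\psi^2f=\int\psi'f$, we have $V=\sigma^2\int(2\psi'-\psi^2)f=\sigma^2J(b)$.

Let $(P_n)\in\mathcal S_a$. Along a subsequence with $r_n(P_n)\to\sigma t$, the truncated bias converges to

$$\int L_u\big(\sigma(\psi(x)-t)\big)f(x)e^{tx-t^2/2}dx.$$

As $u\to\infty$, this tends to $-\sigma\int(f(x)e^{tx-t^2/2})'dx=0$, uniformly for $|t|\le a/\sigma$. ∎

## 4 Applications to nonparametric problems

Our first condition takes the place of condition (4.3) in Pfanzagl (2001). It involves no $\chi^2$-distance, but it asks for asymptotically normal log-likelihood ratios.

**Condition S** For every $j\in\mathbf N$ there is a sequence $P_{n,j}$ such that $r_n(P_{n,j})\to d_j\in\mathbf R$ and, under $P_0^n$,

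$$dP_{n,j}^n/dP_0^n\Rightarrow Z_j:=\exp(a_j\xi-a_j^2/2).$$

Moreover, $0<a_j\to0$ and $|d_j|/a_j\to\infty$.

**Theorem 4.1** *Assume Condition S, and let $\ell$ be a symmetric loss function with $\gamma(\ell)>0$. If an estimator sequence with $\pi_0>0$ is asymptotically unbiased at $P_0$ and along $P_{n,j}$ for all large $j$, then $R(\ell)=\infty$.*

In particular, every absolute moment of order $p>1$ is asymptotically infinite at $P_0$.

**Proof** Use (2.4) with $t_1=-t_0=\operatorname{sign}(d_j)/a_j$ and $\lambda=|d_j|/a_j$. Since $\ell^*$ is even and nonnegative,

$$R(\ell)\ge\frac{|d_j|}{a_j}\big(\pi_0-E(1-Z_j)^+\big)-E\ell^*\big(|Z_j-1|/a_j\big).$$

Take $c$ from Lemma 5.2. For $a_j\le\min(1,c/2)$,

$$|Z_j-1|/a_j\le(|\xi|+1)e^{a_j|\xi|+1}\le De^{c|\xi|},$$

with $D$ independent of $j$. As $\ell^*$ is nondecreasing on $[0,\infty)$, the last expectation stays bounded. The first term tends to infinity because $E(1-Z_j)^+\to0$. ∎

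For the converse, let $\mathcal S_1\subset\mathcal S_2\subset\dots$ be any classes of sequences which contain the constant sequence $P_0$. For a sequence of functions $v_n:\mathfrak P\to\mathbf R$ write

$$\|v_n\|_a:=\sup_{(P_n)\in\mathcal S_a}\limsup_{n\to\infty}|v_n(P_n)|.$$

The next condition describes what undersmoothing usually provides.

**Condition N** There are statistics $T_{n,j}$, numbers $s_j>0$ and functions $m_{n,j}$ on $\mathfrak P$ with $m_{n,j}(P_0)=0$ such that, for every $a$,

- $\|m_{n,j}\|_a<\infty$ for all $j$, and $\|m_{n,j}-r_n\|_a\to0$ as $j\to\infty$;
- $T_{n,j}-m_{n,j}(P_n)\Rightarrow s_j\xi$ under $P_n^n$, for all $j$ and all $(P_n)\in\mathcal S_a$.

**Theorem 4.2** *Assume Condition N. Let $\ell$ be a symmetric loss function with $\gamma(\ell)\le0$, and let $\varepsilon>0$. There is an estimator sequence which is asymptotically unbiased, uniformly on every $\mathcal S_a$, and which fulfills*

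$$E_{P_0}\ell(K_n)\le\varepsilon\quad\text{and}\quad P^n\{|K_n|>u\}\le6u^{-1/2}\qquad\text{for all }n\in\mathbf N,\ u>0,\ P\in\mathfrak P.$$

*In particular, $\pi_0=1$.*

The estimator is tailored to $P_0$, and it removes its bias by rare, very large values. Its purpose is to show exactly how far the lower bounds extend. Combining successive corrections by randomization is the debiasing device of McLeish (2011) and Rhee and Glynn (2015). The additional point here is Lemma 5.3, by which each correction costs almost nothing under $P_0$.

**Proof** (i). Let $\mathcal V$ be the linear space of sequences of the form $v_n=\sum_{j\le J}F_j(m_{n,j})$, with $J$ finite, $F_j:\mathbf R\to\mathbf R$ continuous and $F_j(0)=0$. For a statistic $Y_n$, write $EY_n$ for the function $P\mapsto E_PY_n$.

We claim that for $(v_n)\in\mathcal V$, $a\in\mathbf N$ and $\delta>0$ there is $\alpha>0$ with the following property. For every sufficiently large $M$ there are statistics $Y_n$ and a sequence $(\tilde v_n)\in\mathcal V$ such that

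$$|Y_n|\le M^{1/2},\qquad E_{P_0}|Y_n|\le e^{-\alpha\sqrt{\log M}}\qquad\text{for all }n,\tag{4.1}$$

$$\|\tilde v_n-v_n\|_a\le\delta,\qquad\|EY_n-\tilde v_n\|_{a'}=0\qquad\text{for all }a'.\tag{4.2}$$

To see this, apply Lemma 5.3 to each $F_j$, with $s=s_j$, accuracy $\delta/J$ and $A>\max_{j\le J}\|m_{n,j}\|_a$. Let $f_j$ be the resulting functions, and let $2\alpha$ be the smallest of the resulting exponents. Put

$$Y_n=\sum_jf_j(T_{n,j}),\qquad\tilde v_n=\sum_j\tilde F_j(m_{n,j}),\qquad\tilde F_j(\vartheta)=Ef_j(\vartheta+s_j\xi).$$

The lemma gives $(\tilde v_n)\in\mathcal V$ and the first part of (4.2). The second part follows from Condition N, because the translates of $f_j$ are uniformly bounded and equicontinuous. Finally, $|Y_n|\le JM^{1/4}$ and $\limsup_nE_{P_0}|Y_n|\le Je^{-2\alpha\sqrt{\log M}}$. For large $M$, relation (4.1) thus fails for at most finitely many $n$, and for these we put $Y_n=0$.

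(ii). For $k=1,2,\dots$ apply (i) with

$$v_n=m_{n,k}-\sum_{i<k}\tilde v_{n,i},\qquad a=k,\qquad\delta=1/k.$$

This gives an exponent $\alpha_k$. Since $\gamma(\ell)\le0$, there are arbitrarily large $M$ with $\ell(2M)\le2M\exp(\frac12\alpha_k\sqrt{\log M})$. We can therefore choose an admissible $M_k\ge4^k$, with $M_k>2M_{k-1}$ if $k>1$, such that

$$\ell(2M_k)M_k^{-1}e^{-\alpha_k\sqrt{\log M_k}}\le\varepsilon2^{-k}.\tag{4.3}$$

Let $Y_{n,k}$ and $\tilde v_{n,k}$ correspond to this choice. For $k\ge a$, relation (4.2) yields

$$\Big\|\sum_{i\le k}EY_{n,i}-r_n\Big\|_a\le\frac1k+\|m_{n,k}-r_n\|_a,\tag{4.4}$$

which tends to $0$ as $k\to\infty$.

(iii). Given the sample, let $K_n$ have Lebesgue density $|Y_{n,k}|/(M_k|y|)$ on the interval $\operatorname{sign}(Y_{n,k})\cdot[M_k,2M_k]$, for each $k$ with $Y_{n,k}\ne0$. The $k$-th interval has mass $|Y_{n,k}|M_k^{-1}\log2\le2^{-k}$. Place the remaining mass at $0$.

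By (4.1) and (4.3), $E_{P_0}\ell(K_n)\le\varepsilon$. Outside $0$ the density is at most $\sqrt2\,|y|^{-3/2}$, which proves the tail bound.

(iv). For $M_k\le u<M_{k+1}$ we have

$$EL_u(K_n)=\sum_{i<k}EY_{n,i}+\min(1,u/M_k-1)\,EY_{n,k}.$$

This is a convex combination of two consecutive partial sums. By (4.4), $\|EL_u(K_n)-r_n\|_a\to0$ as $u\to\infty$.

For $|d|\le D\le u/2$,

$$|L_u(y-d)-L_u(y)+d|\le2u\,1_{\{||y|-u|\le D\}}+D\,1_{\{|y|>u\}}.$$

For $y=K_n$, the right side has expectation at most $38Du^{-1/2}$ under every $P$, by the density bound in (iii). Take $d=r_n(P_n)$ and $D=\|r_n\|_a+1$, which is finite by Condition N. It follows that $\|EL_u(K_n-r_n)\|_a\to0$ as $u\to\infty$. ∎

**Example 4.1** Let $\beta>0$, and let $k$ be the largest integer smaller than $\beta$. Let $\mathfrak P$ consist of all distributions on $\mathbf R$ whose Lebesgue density fulfills

$$|p^{(k)}(x)-p^{(k)}(y)|\le C|x-y|^{\beta-k}.$$

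Take $\kappa(P)=p(x_0)$ and the optimal rate $c_n=n^{\beta/(2\beta+1)}$. Integer $\beta$ gives Example 4.1 of Pfanzagl (2001). Let $P_0$ be an inner point, in the sense that $p_0(x_0)>0$ and $p_0$ fulfills the Hölder condition with a constant $C_0<C$. Put $\mathfrak P_{n,a}=\{P\in\mathfrak P:\chi(P_0;P)\le an^{-1/2}\}$.

**Corollary 4.3** *In Example 4.1, let $a>0$ and let $\ell$ be a symmetric loss function. An estimator sequence with $\pi_0>0$ and $R(\ell)<\infty$ which is asymptotically unbiased, uniformly on $\mathfrak P_{n,a}$, exists if and only if $\gamma(\ell)\le0$. In that case one can achieve $\pi_0=1$ together with an arbitrarily small $R(\ell)$.*

**Proof** Put $b=b_{n,j}=j^{-1}n^{-1/(2\beta+1)}$, so that $c_nb^\beta=j^{-\beta}$ and $c_n^2/(nb)=j$.

(i). Let $w$ be smooth with compact support, $\int w=0$ and $w(0)>0$, and let it fulfill the Hölder condition with constant $C-C_0$. For large $n$, the density $p_{n,j}(x)=p_0(x)+b^\beta w((x-x_0)/b)$ defines an element of $\mathfrak P$. We have

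$$d_j=j^{-\beta}w(0),\qquad n\chi(P_0;P_{n,j})^2\to a_j^2:=j^{-2\beta-1}p_0(x_0)^{-1}\int w^2.$$

Since $p_{n,j}/p_0\to1$ uniformly, expansion of the logarithm and Lindeberg's theorem give the convergence required in Condition S. The ratio $d_j/a_j$ is proportional to $j^{1/2}$. If $a_j<a$, then $P_{n,j}\in\mathfrak P_{n,a}$ for large $n$. Thus Theorem 4.1 applies.

(ii). Let $\mathcal S_a$ be the class of all sequences with $P_n\in\mathfrak P_{n,a}$. Take a bounded kernel $Q$ with compact support, integral $1$ and vanishing moments of orders $1,\dots,k$. With $Q_b(x)=b^{-1}Q((x-x_0)/b)$, put

$$T_{n,j}=c_n\Big(n^{-1}\sum_{\nu=1}^nQ_b(x_\nu)-\int Q_b\,dP_0\Big),\qquad m_{n,j}(P)=c_n\int Q_b\,d(P-P_0).$$

Taylor's formula gives $|m_{n,j}-r_n|\le C'j^{-\beta}$ on $\mathfrak P$. For $P_n\in\mathfrak P_{n,a}$, Schwarz's inequality gives

$$\Big|\int v\,d(P_n-P_0)\Big|\le an^{-1/2}\Big(\int v^2dP_0\Big)^{1/2}.$$

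With $v=Q_b$ we obtain $\|m_{n,j}\|_a<\infty$, and $\int Q_b\,dP_n$ is bounded. With $v=Q_b^2$ we obtain $b\int Q_b^2\,dP_n\to p_0(x_0)\int Q^2$, because $nb\to\infty$. Hence the variance of $T_{n,j}$ under $P_n^n$ tends to $s_j^2:=jp_0(x_0)\int Q^2$. Its summands are uniformly $O(1/c_n)$, so Lindeberg's theorem yields Condition N. Thus Theorem 4.2 applies. ∎

By Remark 2.2, the corollary also holds if only nonrandomized estimators are admitted.

## 5 Auxiliary results

For $U>1$ let

$$h_U(y):=\frac1{\log U}\int_U^{U^2}1_{[-u,u]}(y)\,\frac{du}u.$$

This function is continuous, and $1_{[-U,U]}\le h_U\le1_{[-U^2,U^2]}$. It allows us to use one truncation for all alternatives, without any moment assumption.

**Lemma 5.1** *If $r_n(P_n)$ is bounded and the estimator sequence is asymptotically unbiased along $P_n$, then*

$$\lim_{U\to\infty}\limsup_{n\to\infty}\big|E_{P_n}(K_n-r_n(P_n))h_U(K_n)\big|=0.$$

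**Proof** The function $yh_U(y)$ is an average of $L_u(y)$ over $u\in[U,U^2]$. By Fatou's lemma, the assertion therefore holds with $h_U(K_n-r_n(P_n))$ in place of $h_U(K_n)$.

Let $|d|\le D\le U$. The derivative $h_U'(x)$ vanishes for $|x|<U$, and $|h_U'(x)|\le1/(|x|\log U)$ almost everywhere. If $x$ lies between $y-d$ and $y$, and $|x|\ge U$, then $|y-d|\le2|x|$. Hence

$$|(y-d)(h_U(y)-h_U(y-d))|\le2D/\log U\qquad\text{for all }y,$$

and the assertion follows. ∎

The pairing of $y\exp(c\sqrt{\log y})$ with lognormal variables in the next lemma is used by Hu and Tang (2018) for backward stochastic differential equations.

**Lemma 5.2** *If $\ell$ is symmetric and $0<2c<\gamma(\ell)$, then $E\ell^*(De^{c|\xi|})<\infty$ for every $D\ge1$.*

**Proof** Choose $y_0\ge1$ such that $\ell(y)\ge y\exp(2c\sqrt{\log y})$ for $y\ge y_0$. Let $z\ge1$. Then $yz-\ell(y)\le0$ whenever $y\ge y_0$ and $\log y\ge(\log z)^2/(4c^2)$. Thus

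$$\ell^*(z)\le z\max\big\{y_0,\exp\big((\log z)^2/(4c^2)\big)\big\}.$$

For $z=De^{c|x|}$ this is at most $\exp(x^2/4+O(1+|x|))$, which is integrable against $\varphi$. ∎

**Lemma 5.3** *Let $A,s,\delta>0$, and let $F$ be continuous on $[-A,A]$ with $F(0)=0$. There is $\alpha>0$ such that, for every sufficiently large $M$, some continuous function $f$ with compact support fulfills*

$$|f|\le M^{1/4},\qquad Ef(s\xi)=0,\qquad E|f(s\xi)|\le e^{-\alpha\sqrt{\log M}},$$

$$|Ef(\vartheta+s\xi)-F(\vartheta)|\le\delta\qquad\text{for }|\vartheta|\le A.$$

**Proof** (i). By rescaling we may assume $s=1$. For a signed measure $\nu$ with compact support, let $\|\nu\|$ be its total variation and $\hat\nu(\vartheta)=\int e^{\vartheta x}\nu(dx)$. If $\nu$ has Lebesgue density $f\varphi$, then

$$Ef(\vartheta+\xi)=e^{-\vartheta^2/2}\hat\nu(\vartheta),\qquad E|f(\xi)|=\|\nu\|.\tag{5.1}$$

By Weierstrass's theorem, $e^{\vartheta^2/2}F(\vartheta)$ is a uniform limit on $[-A,A]$ of polynomials in $e^\vartheta$ which vanish at $\vartheta=0$. These are transforms of measures with finite support. After convolution with a narrow triangular density, we obtain a signed measure $\mu$ with a continuous density of compact support such that

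$$\hat\mu(0)=0,\qquad|e^{-\vartheta^2/2}\hat\mu(\vartheta)-F(\vartheta)|\le\delta/2\quad\text{on }[-A,A].$$

(ii). Next we construct measures of exponentially small norm whose transforms are close to $1$ away from the origin. Choose $\eta\in(0,A)$ with $|F|\le\delta/2$ on $[-\eta,\eta]$, and $m>0$ with $\cosh(m\eta)\ge10$. With $\epsilon_x$ the unit mass at $x$, put

$$\tau=1/\cosh(mA),\qquad\nu=\frac\tau2(\epsilon_m+\epsilon_{-m}),\qquad\nu_N=\sum_{5\tau N\le i\le N}\binom Ni\nu^{*i}*(\epsilon_0-\nu)^{*(N-i)}.$$

On $[-A,A]$ we have $\hat\nu(\vartheta)=\tau\cosh(m\vartheta)\in[0,1]$. So $\hat\nu_N(\vartheta)$ is the probability that a binomial variable with parameters $N$ and $\hat\nu(\vartheta)$ is at least $5\tau N$. For $\eta\le|\vartheta|\le A$ we have $\hat\nu(\vartheta)\ge10\tau$. By Chebyshev's inequality, $\hat\nu_N\to1$ uniformly on this set. On the other hand,

$$\|\nu_N\|\le\sum_{i\ge5\tau N}\binom Ni\tau^i(1+\tau)^{N-i}\le e^{-5\tau N}(1+\tau+e\tau)^N\le e^{-\tau N}.$$

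(iii). Let $f\varphi$ be the continuous density of $\mu*\nu_N$. By (5.1), $Ef(\xi)=0$ and $E|f(\xi)|\le\|\mu\|e^{-\tau N}$. For large $N$ and $|\vartheta|\le A$,

$$|Ef(\vartheta+\xi)-F(\vartheta)|\le\hat\nu_N(\vartheta)\,\delta/2+(1-\hat\nu_N(\vartheta))|F(\vartheta)|\le\delta.$$

There is a constant $C$, independent of $N$, such that $|f\varphi|\le C$ and $f$ vanishes outside $[-mN-C,mN+C]$. Hence $|f|\le C\sqrt{2\pi}\exp((mN+C)^2/2)$.

Take $N=\lfloor\sqrt{\log M}/(2m)\rfloor$. Then $|f|\le M^{1/8+o(1)}$, and all assertions hold for large $M$ with $\alpha=\tau/(3m)$. ∎

## REFERENCES

Barankin, E.W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* **20**, 477–501.

Chapman, D.G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* **22**, 581–586.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**, 1510–1533.

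Derumigny, A. and Schmidt-Hieber, J. (2024). Lower bounds for the trade-off between bias and mean absolute deviation. arXiv:2303.11706.

Gendra, B., Ronco-Bonvehi, E., Calsamiglia, J., Muñoz-Tapia, R. and Bagan, E. (2013). Optimal parameter estimation with a fixed rate of abstention. arXiv:1306.4861.

Hu, Y. and Tang, S. (2018). Existence of solution to scalar BSDEs with weakly $L^{1+}$-integrable terminal values. arXiv:1704.05212.

Kozek, A. (1977). Efficiency and Cramér-Rao type inequalities for convex loss functions. *J. Multivariate Anal.* **7**, 89–106.

Le Cam, L. On the variance of estimates with prescribed expectations. Technical Report 393, Department of Statistics, University of California, Berkeley.

Liu, R.C. and Brown, L.D. (1993). Nonexistence of informative unbiased estimators in singular problems. *Ann. Statist.* **21**, 1–13.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* **17**, 301–315.

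Pfanzagl, J. (2001). A nonparametric asymptotic version of the Cramér-Rao bound. In *State of the Art in Probability and Statistics*, IMS Lecture Notes Monogr. Ser. **36**, 499–517.

Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**, 1026–1043.

van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press.
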